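\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ch}{\mathfrak{C}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\title{Exponential cancellation of the latent term\\
for conditionally independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

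\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a functional of random variables which are independent given a
latent variable $Z$, with $\E[F\mid Z]=0$ and $\E[F^2]=1$. The normal
approximation bounds of Decreusefond and Vuong contain a latent term, which
measures the fluctuations of the conditional variance of $F$. We find how
close to Gaussian $F$ can be when its influences are negligible and these
fluctuations have a given small size $v=\E[(\E[F^2\mid Z]^{1/2}-1)^2]$. In a
fixed chaos, the least possible Kolmogorov distance is $v^{1+o(1)}$. In the sum
of the first $m\ge2$ chaoses, the least possible Kolmogorov and Wasserstein
distances lie between $\exp(-C_m/v)$ and $\exp(-c/v)$. The lower bounds hold
for arbitrary distributions of the coordinates and require no moment beyond the
second. We also show that, for order at most $m$ and negligible influences, an
unconditional Kolmogorov distance $\Delta$ forces the conditional distribution
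to be within $C_m(\log(1/\Delta))^{-1/2}$ of the standard Gaussian in mean
Wasserstein distance. This rate is optimal for every $m\ge2$.
\end{abstract}

\section{Introduction}

De Jong's theorem \cite{dJ} states that a normalised degenerate U-statistic with
small influences is almost Gaussian when its fourth moment is almost $3$. It was
made quantitative in \cite{DP}, and it now belongs to the Malliavin calculus on
product spaces \cite{DH,Dob}. Decreusefond and Vuong \cite{DV} have extended
this calculus to random variables which are independent given a latent variable
$Z$. They bound the distance to the standard Gaussian for a functional $F$ in
one conditional chaos \cite[Theorem~3.2]{DV}, and in a finite sum of chaoses
with kernels of product form \cite[Theorem~3.9]{DV}. The resulting estimates
contain a latent term, of size at least $\E|\sigma_Z-1|$, where
$\sigma_Z^2=\E[F^2\mid Z]$. An example shows that they become false if this term
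is deleted.

The example does not say that the latent term is an obstruction for every
functional. If $\kappa(Z)$ is the conditional fourth cumulant of $F$, then
\begin{equation}\label{eq:total}
\E[F^4]-3\E[F^2]^2=\E[\kappa(Z)]+3\var[\sigma_Z^2].
\end{equation}
Thus a random variance may be compensated by non-Gaussian conditional
distributions. The compensation can even be exact: a coordinate of a Gaussian
vector in $\mathbf R^3$, given the norm $Z$ of the vector, is uniform on
$[-Z,Z]$. We determine how far the compensation can go in the regime of de
Jong's theorem, that is, for bounded order and small influences.

Assume that $\E[F\mid Z]=0$ and $\E[F^2]=1$. Set $v=\E[(\sigma_Z-1)^2]$, and let
$\rho$ be the $L^2$ norm of the conditional maximal influence of $F$. If $F$ has
order at most $m$ and $\rho\le c_mv^7$, we prove that
\begin{equation}\label{eq:intro}
d_K(F,\N)\ge\exp(-C_m/v),
\end{equation}
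where $\N$ is standard Gaussian (Theorem~\ref{thm:lower}). Although it is very
small, this lower bound is optimal up to the constant in the exponent. For
arbitrarily small $v$, we construct functionals of order two, with influences as
small as we wish, whose latent term is of order $\sqrt v$ and whose distance to
$\N$ is at most $\exp(-c/v)$ (Theorem~\ref{thm:example}). There is also an
example of order three with Rademacher coordinates, to which
\cite[Theorem~3.9]{DV} applies. The cancellation needs two different chaoses. In
a single chaos, the right-hand side of \eqref{eq:intro} can be replaced by
$v^{1+o(1)}$, and the exponent $1$ is optimal (Theorem~\ref{thm:single} and
Example~\ref{ex:single}).

The same arguments compare the conditional and the unconditional central limit
theorems. For bounded order and vanishing influences, the two are equivalent.
An unconditional error $\Delta$ gives a conditional error of order
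$(\log(1/\Delta))^{-1/2}$, up to a power of $\rho$, and the logarithmic rate is
attained at order two. We make no claim of optimality for the power of $\rho$,
or for the dependence of the constants on $m$.

For the lower bound, we show that $\kappa(Z)=O(1/r)$ when $F$ is bounded by
$O(\sqrt r)$ up to an error which is exponentially small in $r$. Since the
coordinates are arbitrary, $F$ need not be hypercontractive or obey an
invariance principle. We control its rare large values by counting matchings in
a random hypergraph. For the examples, we write a Gaussian variable as the
product of a radius and an angular part. We replace the radius by a polynomial
which fluctuates much less, and recover the lost fluctuations from $Z$ by an
approximate deconvolution.

The distance between a Gaussian scale mixture and the Gaussian distribution is a
classical subject, see \cite{Hall}, and \cite{BCG} for two-sided bounds for
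randomly weighted sums. There the distance is typically of order $v$, as it is
here in a single chaos. For sums of chaoses, the closest analogue we know is the
stability of Cram\'er's decomposition theorem, which has the same logarithmic
rate \cite{Sap,Mal}, but concerns convolutions instead of mixtures. For Gaussian
coordinates, a qualitative rigidity is to be expected from the closure theorem
of \cite{HMP}, because nonlinear Gaussian polynomials have heavy tails. Our
kernel estimates are modelled on the lower bounds for moments of Gaussian
chaoses in \cite{Lat}, on the mixed norms of \cite{GLZ}, and on the lower bounds
for tails of Rademacher polynomials with small influences in \cite{DFKO,OZ}.
Finally, a sum of Wiener integrals of orders one and two has a nonnegative
fourth cumulant \cite{BKS}. This is why our example of order two uses gamma
variables.

Section~\ref{sec:prelim} contains the notation and a truncation lemma. The
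estimates for independent random variables are in Section~\ref{sec:indep}. The
lower bounds are proved in Section~\ref{sec:lower} and the examples are built in
Section~\ref{sec:opt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

We use the framework of \cite[Section~2]{DV}. The set $A$ is at most countable,
the random variables $Z$ and $X_a$, $a\in A$, take values in Polish spaces, and
the $X_a$ are independent given $Z$. A square integrable function $F$ of $(Z,X)$
has an orthogonal expansion $F=\sum_MF_M$, indexed by the finite subsets of $A$.
Given $Z=z$, it is the Hoeffding decomposition of $F(z,\cdot)$. Thus $F_M$ is a
function of $(Z,X_M)$, and it vanishes when one of the $X_a$, $a\in M$, is
integrated out given $Z$. We set
\[
\pi_pF:=\sum_{|M|=p}F_M,\qquad D_aF:=\sum_{M\ni a}F_M .
\]
The chaos $\Ch_p$ is the range of $\pi_p$, and
$\Ch_{\le m}:=\Ch_1\oplus\dots\oplus\Ch_m$. The elements of $\Ch_{\le m}$ are
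conditionally centred. We write
\[
\sigma_Z(F):=\E[F^2\mid Z]^{1/2},\qquad
\rho_Z(F):=\sup_{a\in A}\sigma_Z(D_aF),\qquad
\rho(F):=\|\rho_Z(F)\|_2 .
\]
Note that $\rho$ is a seminorm and that $\rho(F)\le\|F\|_2$. We say that $F$ is
normalised if $\E[F^2]=1$. We then set $v(F):=\E[(\sigma_Z(F)-1)^2]$, so that
\begin{equation}\label{eq:compare}
\bigl(\E|\sigma_Z(F)-1|\bigr)^2\le v(F)\le\var[\sigma_Z(F)^2].
\end{equation}
The square roots of the two outer quantities are the forms of the latent term
used in \cite[Section~3.1]{DV}.

The Kolmogorov, $1$-Wasserstein and total variation distances are denoted by
$d_K$, $d_W$ and $d_{TV}$, and $\mathcal L(F\mid Z)$ is the conditional
distribution of $F$. Recall that $d_K(F,\N)\le d_W(F,\N)^{1/2}$.

\subsection{Truncation}

We use the following theorem of Bourgain \cite{Bou}, see also \cite{Kwa}. For
$1<s<\infty$, the $p$-th Hoeffding projection of a product probability space is
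bounded on $L^s$ by a constant which only depends on $p$ and $s$. By
conditioning on $Z$, the same holds for $\pi_p$.

\begin{lemma}\label{lem:trunc}
Let $\Pi$ be $\pi_m$ or $\pi_1+\dots+\pi_m$. Let $F=\Pi F$ be normalised, with
$d_K(F,\N)\le\delta$ for some $\delta\in(0,1/2]$. Set
$t:=\sqrt{2\log(1/\delta)}$ and
\[
\hat F:=\max(-t,\min(F,t)),\qquad \tilde F:=\Pi\hat F,\qquad R:=\tilde F-\hat F .
\]
For every integer $j\ge1$ and every $\varepsilon\in(0,1)$,
\[
\E[(F-\tilde F)^2]+\E[|R|^j]+\bigl|\E[\tilde F^j]-\E[\N^j]\bigr|
\le C_{m,j,\varepsilon}\,\delta^{1-\varepsilon}.
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\max(-t,\min(x,t))^j$ has total variation $2t^j$, and
$\E[|\N|^j\one_{|\N|>t}]\le Ct^j\delta$. Hence
\begin{equation}\label{eq:hat}
\bigl|\E[\hat F^j]-\E[\N^j]\bigr|\le Ct^j\delta .
\end{equation}
Since $(F-\hat F)^2\le F^2-\hat F^2$ and $\E[F^2]=1$, we get
$\E[(F-\hat F)^2]\le Ct^2\delta$. This bounds the first term, because
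$F-\tilde F=\Pi(F-\hat F)$.

Let $1<s\le2$. As $\P(F\ne\hat F)\le3\delta$, H\"older's inequality gives
$\|F-\hat F\|_s\le Ct\delta^{1/s}$. Now
$R=(\id-\Pi)(F-\hat F)=-(\id-\Pi)\hat F$. By Bourgain's theorem,
$\|R\|_1\le Ct\delta^{1/s}$ and $\|R\|_u\le C_ut$ for every $u<\infty$. Write
$|R|^j=|R|^{1/s}|R|^{j-1/s}$ and apply H\"older's inequality again to obtain
\[
\E[|R|^j]\le Ct^j\delta^{1/s^2}.
\]
By the binomial formula, $|\E[\tilde F^j]-\E[\hat F^j]|$ satisfies the same
bound. It remains to use \eqref{eq:hat} and to choose $s$ with
$1/s^2>1-\varepsilon$.
\end{proof}

\section{Almost bounded functionals}\label{sec:indep}

In this section $Z$ is trivial, so that the $X_a$ are independent and
$\rho(F)=\sup_a\|D_aF\|_2$. We fix $m\ge1$ and set $q:=5m$. The letter $r$
denotes a positive integer, and all constants only depend on $m$. We measure
almost boundedness with the norm
\[
\|G\|_{(r)}:=\inf_{G=G'+G''}\bigl(\|G'\|_\infty+e^r\|G''\|_q\bigr)
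=\inf_{t\ge0}\bigl(t+e^r\|(|G|-t)_+\|_q\bigr).
\]
It only depends on the distribution of $|G|$, and it increases with $|G|$ and
with $r$. It dominates $\|G\|_q$, and conditional expectations contract it. For
an event $\mathcal E$,
\begin{equation}\label{eq:indicator}
\|\one_{\mathcal E}\|_{(r)}=\min\bigl(1,\ e^r\P(\mathcal E)^{1/q}\bigr).
\end{equation}

\subsection{Decoupled functionals}\label{sec:decoupled}

In this subsection $A$ is finite, and $X_a$ takes values in a finite set $E_a$,
each point of which has positive probability. Let $A_1,A_2,\dots$ be disjoint
subsets of $A$. The elements of $A_c$ are said to have colour $c$. If $P$ is a
set of colours, a transversal of $P$ is a subset of $A$ made of one element of
each colour of $P$.

Let $\Omega_c$ be the disjoint union of the $E_a$, $a\in A_c$, equipped with the
sum of the distributions of these $X_a$. Let $\Omega_P:=\prod_{c\in P}\Omega_c$,
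and let $\mu$ denote the product measure on any of these spaces. If $I$ is a
transversal of $P$, then $X_I$ is a random point of $\Omega_P$, and
$\sum_I\E[g(X_I)]=\int g\dif\mu$. For a function $g$ on $\Omega_P$ and
$Q\subset P$, the marginal $\M_Qg$ is the function on $\Omega_Q$ obtained by
integrating out the other coordinates.

A functional $G$ is decoupled on the colours $[p]=\{1,\dots,p\}$, where
$1\le p\le m$, if $G_J=0$ unless $J$ is a transversal of $[p]$. Its kernel is
the function $f$ on $\Omega_{[p]}$ such that $G_J=f(X_J)$. We set
\[
S_a:=\Bigl(\sum_{J\ni a}f(X_J)^2\Bigr)^{1/2}.
\]
The first lemma combines the usual symmetrisation \cite{dlPG} with a Riesz
product. For Rademacher sums, it corresponds to the lower tail estimate of
\cite{MS}.

\begin{lemma}\label{lem:riesz}
Let $G$ be decoupled with $\|G\|_{(2r)}\le1$, and let $c\in[p]$. Let $b_a$,
$a\in A_c$, be functions of $X$ with values in $[0,1]$ such that
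$\sum_ab_a^2\le r$. Then, for a constant $C_0\ge1$,
\[
\Bigl\|\sum_{a\in A_c}b_aS_a\Bigr\|_{(r)}\le C_0 .
\]
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. For $P\subset[p]$, let $X^P$ be obtained
from $X$ by using $X'$ for the colours of $P$. Set
$G_J^*:=\sum_P(-1)^{|P|}f(X^P_J)$, so that $\|\sum_JG_J^*\|_{(2r)}\le2^m$. Let
$(\zeta_a)$ be independent Rademacher variables, independent of $(X,X')$, and let
$\zeta_J:=\prod_{a\in J}\zeta_a$. Exchanging $X_a$ and $X_a'$ changes the sign of
the $G_J^*$ with $J\ni a$ and preserves the others. Hence $\sum_J\zeta_JG_J^*$ is
distributed as $\sum_JG_J^*$. Its conditional expectation given $(X,\zeta)$ is
$G^\zeta:=\sum_J\zeta_JG_J$. Therefore $\|G^\zeta\|_{(2r)}\le2^m$.

Write $G^\zeta=\sum_{a\in A_c}\zeta_aH_a$, where $H_a$ involves no sign of colour
$c$. One has $\E[H_a^2\mid X]=S_a^2$, and $\E[H_a^4\mid X]\le9^mS_a^4$ by
Bonami's lemma \cite[Section~9.1]{OD}. By H\"older's inequality,
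$\E[|H_a|\mid X]\ge3^{-m}S_a$. Set
\[
w:=\prod_{a\in A_c}(1+b_a\zeta_a\sgn H_a).
\]
Then $w\ge0$, $\E[w\mid X]=1$, $\E[w^2\mid X]\le e^r$ and
\[
\E[wG^\zeta\mid X]=\sum_ab_a\E[|H_a|\mid X]\ge3^{-m}\sum_ab_aS_a .
\]
The operator $U\mapsto\E[wU\mid X]$ has norm at most $1$ on $L^\infty$. By the
conditional Cauchy--Schwarz inequality, it has norm at most $e^{r/2}$ on $L^q$.
Thus $\|\E[wG^\zeta\mid X]\|_{(r)}\le\|G^\zeta\|_{(2r)}$, and we may take
$C_0=6^m$.
\end{proof}

The next lemma bounds from below the probability that a sparse random hypergraph
contains a large matching.

\begin{lemma}\label{lem:matching}
Let $P$ be a nonempty set of at most $m$ colours, and let
$\mathcal A\subset\Omega_P$ have measure $\nu>0$. Assume that
$\M_Q\one_{\mathcal A}\le1$ for every nonempty $Q\subset P$, and that
$\mu\{x\in\mathcal A:x_c\in E_a\}\le\eta$ for all $c\in P$ and $a\in A_c$. Let
$s\ge1$ be an integer such that $ms(s-1)\eta\le\nu$. Let $\mathcal E$ be the
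event that $X_I\in\mathcal A$ for $s$ pairwise disjoint transversals $I$ of $P$.
Then
\[
\P(\mathcal E)\ge(C_1u)^{-ms},\qquad\text{where } u:=\max(1,s/\nu).
\]
\end{lemma}

\begin{proof}
Let $N$ be the number of transversals $I$ such that $X_I\in\mathcal A$, and let
$N_s$ be the number of ordered $s$-tuples of pairwise disjoint such
transversals. Then $\E[N_s]$ is the measure of the set of points of
$\mathcal A^s$ in which no index $a$ is used twice. Hence
\[
\E[N_s]\ge\nu^s-\tbinom s2m\eta\,\nu^{s-1}\ge\nu^s/2 .
\]
Expand $\E[N_sN]$ as a sum over $(I_1,\dots,I_s,I)$. Define the pattern
$\theta:P\to\{0,\dots,s\}$ of a term by $\theta(c)=j$ if $I$ and $I_j$ have the
same element of colour $c$, and $\theta(c)=0$ if there is no such $j$. Fix a
pattern with $l$ distinct nonzero values. We first integrate the coordinates of
$I_j$ which are not shared with $I$. This gives at most $\nu$ if $j$ is not a
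value of $\theta$, and at most $1$ otherwise, by the assumption on the
marginals. Integrating the coordinates of $I$ then gives $\nu$. Thus the pattern
contributes at most $\nu^{s-l+1}$. There are at most $(m+1)^ms^l$ such patterns,
and $l\le m$, so that
\[
\E[N_sN]\le C\nu^{s+1}u^m .
\]
It follows that $\E[N_s\one_{N\le4C\nu u^m}]\ge\nu^s/4$. Since
$N_s\le N^s\one_{\mathcal E}$, we get $\P(\mathcal E)\ge\frac14(4Cu^m)^{-s}$.
\end{proof}

\begin{lemma}\label{lem:marginals}
Let $G$ be decoupled with kernel $f$. If $\|G\|_{(2r)}\le1$ and
$\rho(G)\le r^{-2}$, then, for every nonempty $P\subset[p]$,
\[
\|f\|_2\le Cr^{-1/2}\qquad\text{and}\qquad\|\M_P(f^2)\|_2\le Cr^{-3/2}.
\]
\end{lemma}

\begin{proof}
We split $f^2$ into layers. Set $h_k:=2^{k+m}C_0/r$ for $k\ge0$, and
$g_{-1}:=0$. Let $g_k$ have the largest integral among the functions $g$ such
that
\[
g_{k-1}\le g\le f^2\quad\text{and}\quad\M_Pg\le h_k^2\ \text{ for all nonempty }P\subset[p].
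\]
Since the spaces are finite, $g_k$ exists and is equal to $f^2$ for large $k$.
Let $\mathcal A_{k,P}:=\{\M_Pg_k=h_k^2\}\subset\Omega_P$. By maximality,
\begin{equation}\label{eq:saturated}
g_k(x)<f(x)^2\quad\Longrightarrow\quad x_P\in\mathcal A_{k,P}\ \text{ for some nonempty }P .
\end{equation}
Let $\mathcal F_P$ be generated by the $X_a$ whose colour is in $P$. For a
transversal $I$ of $P\ne\emptyset$, set $Y_I:=\sum_{J\supset I}g_k(X_J)$. Then
$Y_I\le S_a^2$ for $a\in I$, and
\begin{equation}\label{eq:Y}
\E[Y_I\mid\mathcal F_P]=\M_Pg_k(X_I),\qquad
\E[Y_I^2\mid\mathcal F_P]\le2^mh_k^2\,\M_Pg_k(X_I).
\end{equation}
Indeed, the pairs $(J,J')$ which agree exactly on the colours of $Q\supset P$
contribute at most $\M_P[(\M_Qg_k)^2](X_I)\le h_k^2\,\M_Pg_k(X_I)$ to the second
moment.

We first bound $\lambda_k:=\int g_k\dif\mu$. Take $P=\{1\}$, write $Y_a$ for
$Y_{\{a\}}$ and set $V:=\sum_{a\in A_1}Y_a$. Let $b_a:=(rY_a/V)^{1/2}$ if
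$0<Y_a\le V/r$, and $b_a:=0$ otherwise. At most $r$ indices satisfy $Y_a>V/r$,
hence
\[
V\le\sqrt{V/r}\ \sum_ab_aS_a+\Bigl(r\sum_aY_a^2\Bigr)^{1/2}.
\]
We take expectations. The Cauchy--Schwarz inequality, Lemma~\ref{lem:riesz} and
\eqref{eq:Y} give
$\lambda_k\le C_0(\lambda_k/r)^{1/2}+(2^mrh_k^2\lambda_k)^{1/2}$. Therefore
\begin{equation}\label{eq:mass}
\lambda_k\le C4^k/r\qquad\text{and}\qquad
\mu(\mathcal A_{k,P})\le\lambda_k/h_k^2\le Cr .
\end{equation}

We now improve the last bound to
\begin{equation}\label{eq:decay}
\mu(\mathcal A_{k,P})\le Cr\,2^{-5k}.
\end{equation}
Fix $k$ and $P$ such that $\mathcal A:=\mathcal A_{k,P}$ has measure $\nu>0$. Set
$s:=\lceil r2^{-k}\rceil\le r$, and let $\mathcal E\in\mathcal F_P$ be the event
of Lemma~\ref{lem:matching}. On $\mathcal E$, choose the $s$ transversals as a
function of the variables with colours in $P$. Fix $c\in P$. Let $b_a:=1$ if
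$\mathcal E$ occurs and $a\in A_c$ belongs to a chosen transversal, and $b_a:=0$
otherwise. For a chosen $I$, H\"older's inequality and \eqref{eq:Y} give
\[
\E[Y_I^{1/2}\mid\mathcal F_P]
\ge\frac{\E[Y_I\mid\mathcal F_P]^{3/2}}{\E[Y_I^2\mid\mathcal F_P]^{1/2}}
\ge2^{-m/2}h_k .
\]
Thus $\E[\sum_ab_aS_a\mid\mathcal F_P]\ge2^{-m/2}sh_k\one_{\mathcal E}$. By
Lemma~\ref{lem:riesz} and the definition of $h_k$,
$\|\one_{\mathcal E}\|_{(r)}<r2^{-k}/s\le1$. By \eqref{eq:indicator},
\begin{equation}\label{eq:rare}
\P(\mathcal E)^{1/q}\le e^{-r}\,r2^{-k}/s\le2^{-ks}.
\end{equation}
For the last inequality, note that $s=1$ if $2^k>r$, and that
$ks\le2kr2^{-k}\le r$ otherwise.

Since $\one_{\mathcal A}\le h_k^{-2}\M_Pg_k$, the set $\mathcal A$ satisfies the
assumptions of Lemma~\ref{lem:matching} with $\eta=\rho(G)^2/h_k^2$. If
$ms(s-1)\eta>\nu$, then $s\ge2$, so that $2^k<r$ and $s\le2r2^{-k}$. In this case
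\[
\nu\le Cr^42^{-4k}\rho(G)^2\le C2^{-4k}\le Cr2^{-5k}.
\]
Otherwise, Lemma~\ref{lem:matching} and \eqref{eq:rare} give
$C_1\max(1,s/\nu)\ge2^{5k}$, because $q=5m$. This implies \eqref{eq:decay} when
$2^{5k}>C_1$. The remaining values of $k$ are covered by \eqref{eq:mass}.

Finally, by \eqref{eq:saturated} and \eqref{eq:decay},
\[
\int(g_{k+1}-g_k)\dif\mu\le\sum_{P\ne\emptyset}h_{k+1}^2\,\mu(\mathcal A_{k,P})\le C2^{-3k}/r .
\]
The marginals of $g_{k+1}-g_k$ are at most $h_{k+1}^2$, hence
$\|\M_P(g_{k+1}-g_k)\|_2^2\le C2^{-k}r^{-3}$. In the same way,
$\int g_0\dif\mu\le C/r$ and $\|\M_Pg_0\|_2^2\le Cr^{-3}$ by \eqref{eq:mass}. Both
assertions follow by summing over $k$.
\end{proof}

By duality, the first of these estimates can be used on several groups of colours
at the same time.

\begin{lemma}\label{lem:tensor}
Let $G$ be decoupled with kernel $f$, $\|G\|_{(6r)}\le1$ and $\rho(G)\le r^{-6}$.
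Let $P_1,\dots,P_l$ be a partition of $[p]$ into $l\in\{2,3\}$ nonempty sets. If
$u_j$ is a function on $\Omega_{P_j}$ with $\|u_j\|_2\le1$ for each $j$, then
\[
\Bigl|\int f(x)\prod_{j=1}^lu_j(x_{P_j})\dif\mu(x)\Bigr|\le Cr^{-l/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H_j$ be the space of functionals decoupled on $P_j$. Centring $u_j$
in each coordinate on each $E_a$ does not change the integral and does not
increase $\|u_j\|_2$. Thus we may assume that $u_j$ is the kernel of some
$U_j\in\mathcal H_j$. The integral is then $\E[G\prod_jU_j]$.

By Lemma~\ref{lem:marginals} and homogeneity, every $H\in\mathcal H_j$ satisfies
\[
\sqrt r\,|\E[HU_j]|\le\sqrt r\,\|H\|_2\le C\|H\|_{(2r)}+Cr^2\rho(H).
\]
By the Hahn--Banach theorem, the linear form $H\mapsto\sqrt r\,\E[HU_j]$ is the
sum of two linear forms, each dominated by one of the terms on the right. The
first one extends, with the same bound, to all functions of the variables with
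colours in $P_j$. Hence there are an $\mathcal F_{P_j}$-measurable $w_j$ and some
$V_j\in\mathcal H_j$ such that, for $H\in\mathcal H_j$,
\begin{gather*}
\E[Hw_j]=\E[H(\sqrt r\,U_j-V_j)],\qquad|\E[HV_j]|\le Cr^2\rho(H),\\
\|w_j\|_1\le C,\qquad\|w_j\|_{q/(q-1)}\le Ce^{2r}.
\end{gather*}
Taking $H=V_j$ gives $\|V_j\|_2\le Cr^2$. When the other variables are frozen,
$G$ belongs to $\mathcal H_j$. As the $w_j$ are independent, it follows that
\[
\Bigl|\E\Bigl[G\prod_j(\sqrt r\,U_j-V_j)\Bigr]\Bigr|
=\Bigl|\E\Bigl[G\prod_jw_j\Bigr]\Bigr|\le C\|G\|_{(6r)}\le C .
\]
We expand the product on the left. One term is $r^{l/2}\E[G\prod_jU_j]$. Each of
the others has the form $\E[G\,\Xi\,V_j]$, where $\Xi$ is a function of the
colours outside $P_j$ and $\|\Xi\|_2\le Cr^4$. The functional
$H:=\E[G\,\Xi\mid\mathcal F_{P_j}]$ belongs to $\mathcal H_j$, and
$\rho(H)\le\rho(G)\|\Xi\|_2$ by the Cauchy--Schwarz inequality. Thus such a term
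is at most $Cr^6\rho(G)\le C$ in absolute value.
\end{proof}

\subsection{Connected quadruples}

We return to arbitrary independent random variables. Following
\cite[Section~3.2]{DV}, call a quadruple of nonempty sets admissible if no
element belongs to exactly one of them. Call it connected if the graph on
$\{1,2,3,4\}$ which records their nonempty intersections is connected.

\begin{proposition}\label{prop:cumulant}
Let $F\in\Ch_{\le m}$ and $\sigma^2:=\E[F^2]$. If
$\|F\|_{(6r)}+r^6\rho(F)\le T<\infty$, then
\[
\bigl|\E[F^4]-3\sigma^4\bigr|\le C\,\frac{T^4}{r^3}
\qquad\text{and}\qquad
d_W(F,\N)\le|1-\sigma^2|+C(1+\sigma)\frac{T^2}{r^{3/2}} .
\]
\end{proposition}

\begin{proof}
Condition $F$ on an increasing sequence of finite product $\sigma$-fields which
generate $\sigma(X)$. This preserves the assumptions, and the resulting
martingale converges in $L^4$. Thus we may work in the finite setting of
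Section~\ref{sec:decoupled}.

Given disjoint sets $A_1,\dots,A_p$, let $G$ be the sum of the $F_J$ over the
transversals of $[p]$. We call it the decoupled part of $F$ on these colours. We
claim that
\begin{equation}\label{eq:part}
\rho(G)\le\rho(F)\qquad\text{and}\qquad\|G\|_{(6r)}\le C\|F\|_{(6r)} .
\end{equation}
The first bound follows from orthogonality. For the second one, keep each index
of $A_c$ independently with probability $\theta_c$, condition $F$ on the
variables which are kept, and average over the selection. The result is
\[
\sum_{M\subset A_1\cup\dots\cup A_p}F_M\prod_c\theta_c^{|M\cap A_c|}.
\]
This polynomial in $\theta$ has degree at most $m$, and its norm is at most
$\|F\|_{(6r)}$ on $[0,1]^p$. Its coefficient of $\theta_1\cdots\theta_p$ is $G$,
so that \eqref{eq:part} follows by Lagrange interpolation.

Let $\tau=(P_1,\dots,P_4)$ be an admissible connected quadruple of sets of size
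at most $m$, whose union is $[k]$. Then $k\le2m$. We show that
\begin{equation}\label{eq:type}
|\Sigma_\tau|\le CT^4r^{-3},\qquad\text{where }
\Sigma_\tau:=\sum_{\phi}\E\Bigl[\prod_{j=1}^4F_{\phi(P_j)}\Bigr]
\end{equation}
and $\phi$ runs over the injections from $[k]$ to $A$. By homogeneity, assume
that $T=1$. Colour the elements of $A$ independently and uniformly with $k$
colours, and let $f_j$ be the kernel of the decoupled part of $F$ on $P_j$. Then
$k^{-k}\Sigma_\tau$ is the average over the colourings of
\[
\mathcal I:=\int_{\Omega_{[k]}}\prod_{j=1}^4f_j(x_{P_j})\dif\mu(x).
\]
By \eqref{eq:part}, the conclusions of Lemmas~\ref{lem:marginals}
and~\ref{lem:tensor} hold for each $f_j$. A connected graph on four vertices is a
star or has a perfect matching.

Suppose that the graph is a star, say with centre $1$. By admissibility,
$P_2,P_3,P_4$ form a partition of $P_1$. Hence
$|\mathcal I|\le Cr^{-3/2}\|f_2\|_2\|f_3\|_2\|f_4\|_2\le Cr^{-3}$.

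Otherwise, we may assume that $P_1\cap P_2$ and $P_3\cap P_4$ are nonempty. Let
$Q:=(P_1\cap P_2)\setminus(P_3\cup P_4)$, and let $f_{12}$ be the integral of
$f_1f_2$ over the coordinates in $Q$. Define $f_{34}$ similarly. By
admissibility, both are functions of the coordinates in
$(P_1\cup P_2)\cap(P_3\cup P_4)$, and
$|\mathcal I|\le\|f_{12}\|_2\|f_{34}\|_2$. If $P:=(P_1\cap P_2)\setminus Q$ is
nonempty, the Cauchy--Schwarz inequality in $x_Q$ gives
\[
\|f_{12}\|_2^2\le\int\M_P(f_1^2)\,\M_P(f_2^2)\dif\mu\le Cr^{-3}.
\]
If $P$ is empty, then $Q=P_1\cap P_2\ne\emptyset$. By connectedness, $Q$ differs
from one of the two sets, say from $P_1$. By Lemma~\ref{lem:tensor} with $l=2$,
the operator with kernel $f_1$ from $L^2(\Omega_Q)$ to
$L^2(\Omega_{P_1\setminus Q})$ has norm at most $C/r$. Hence
$\|f_{12}\|_2\le Cr^{-1}\|f_2\|_2\le Cr^{-3/2}$ in this case too. The same holds
for $f_{34}$, which proves \eqref{eq:type}.

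The quadruples $\phi(\tau)$ are those whose Venn diagram has the same cell sizes
as that of $\tau$, and they all occur equally often in $\Sigma_\tau$. Quadruples
which are not admissible have zero expectation. Therefore
\begin{equation}\label{eq:weighted}
\Bigl|\sum_{(I,J,K,L)\text{ connected}}w(I,J,K,L)\,\E[F_IF_JF_KF_L]\Bigr|\le CT^4r^{-3}
\end{equation}
whenever $w$ only depends on these cell sizes and $|w|\le m$.

An admissible quadruple which is not connected consists of two disjoint sets,
each taken twice. Set $\Sigma_0:=\sum_{I\cap K=\emptyset}\E[F_I^2]\E[F_K^2]$.
Since $\sigma\le T$,
\[
0\le\sigma^4-\Sigma_0\le\sum_a\|D_aF\|_2^4\le m\sigma^2\rho(F)^2\le mT^4r^{-12}.
\]
Now $\E[F^4]-3\Sigma_0$ is the sum in \eqref{eq:weighted} with $w=1$, which gives
the first assertion.

For the second one, we use the Malliavin--Stein argument of \cite{DH}. Set
\[
H:=\sum_M\frac{F_M}{|M|},\qquad
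\Theta:=\sum_aD_aF\,D_aH=\sum_{I,J}\frac{|I\cap J|}{|J|}F_IF_J .
\]
Then $F=\sum_aD_aH$, $\E[\Theta]=\sigma^2$ and $\sum_a\|D_aH\|_2^2\le\sigma^2$.
Both $\E[\Theta^2]-\Sigma_0$ and $\sum_a\E[(D_aF)^4]$ are sums of the form
\eqref{eq:weighted}, the latter with $w=|I\cap J\cap K\cap L|$. Hence
\[
\var[\Theta]+\sum_a\E[(D_aF)^4]\le CT^4r^{-3}.
\]
Let $\varphi$ satisfy $\|\varphi'\|_\infty\le1$ and $\|\varphi''\|_\infty\le2$.
Since $F-D_aF$ does not depend on $X_a$, one has $\E[D_aH\,\varphi(F-D_aF)]=0$.
By Taylor's formula,
\[
\bigl|\E[\varphi'(F)-F\varphi(F)]\bigr|
\le\E|1-\Theta|+\sum_a\E\bigl[|D_aH|(D_aF)^2\bigr].
\]
The supremum of the left-hand side over $\varphi$ dominates $d_W(F,\N)$, see
\cite[Lemma~2.4]{CGS}. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Finite sums of chaoses}

The latent variable is again arbitrary. We use the convention $1/\log(1/0)=0$.

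\begin{theorem}\label{thm:lower}
Let $F\in\Ch_{\le m}$ be normalised and let $\Delta:=d_K(F,\N)$. Then
\[
v(F)+\Bigl(\E\bigl[d_W(\mathcal L(F\mid Z),\N)\bigr]\Bigr)^2
\le C_m\Bigl(\frac1{\log(1/\Delta)}+\rho(F)^{1/7}\Bigr),
\]
where $C_m$ only depends on $m$. In particular, if $\rho(F)\le(v(F)/(2C_m))^7$,
then
\[
d_K(F,\N)\ge\exp\bigl(-2C_m/v(F)\bigr).
\]
\end{theorem}

\begin{proof}
Let $q=5m$, and let $r$ be the integer part of
\[
\min\Bigl(\frac{\log(1/\Delta)}{14q},\ \rho(F)^{-1/7}\Bigr).
\]
The left-hand side of the first inequality is at most $6$. Thus we may assume
that $r\ge1$, and it suffices to bound it by $C/r$. We apply
Lemma~\ref{lem:trunc} with $\Pi=\pi_1+\dots+\pi_m$, $\delta=e^{-14qr}$ and
$\varepsilon=1/2$. Then $t^2=28qr$, and the errors in that lemma are at most
$Ce^{-7qr}$ for $j\le q$. In particular,
$\rho(\tilde F)\le\rho(F)+\|F-\tilde F\|_2\le Cr^{-7}$. By Markov's inequality,
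the event
\[
\mathcal G:=\bigl\{\E[|R|^q\mid Z]\le e^{-6qr},\ \rho_Z(\tilde F)\le r^{-11/2}\bigr\}
\]
satisfies $\P(\mathcal G^c)\le Cr^{-3}$.

Set $\tilde\sigma:=\sigma_Z(\tilde F)$ and
$\tilde\kappa:=\E[\tilde F^4\mid Z]-3\tilde\sigma^4$. Recall that
$\tilde F=\hat F+R$ with $|\hat F|\le t$. On $\mathcal G$,
Proposition~\ref{prop:cumulant} applies to $\tilde F$ under the conditional
distribution given $Z$, with $T=t+1+\sqrt r\le C\sqrt r$. It gives
$|\tilde\kappa|\le C/r$. Outside $\mathcal G$, we use
$|\tilde\kappa|\le2\E[\tilde F^4\mid Z]\le16(t^4+\E[R^4\mid Z])$. Altogether,
$\E|\tilde\kappa|\le C/r$.

The second and fourth moments of $\tilde F$ are within $Ce^{-7qr}$ of $1$ and
$3$. Hence \eqref{eq:total}, applied to $\tilde F$, yields
$\E[(\tilde\sigma^2-1)^2]\le C/r$. This bounds $v(F)$, because
\begin{equation}\label{eq:back}
v(F)^{1/2}\le\|F-\tilde F\|_2+\|\tilde\sigma-1\|_2
\le\|F-\tilde F\|_2+\|\tilde\sigma^2-1\|_2 .
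\end{equation}
Furthermore, the second assertion of Proposition~\ref{prop:cumulant} gives
\[
d_W(\mathcal L(F\mid Z),\N)\le\sigma_Z(F-\tilde F)+|1-\tilde\sigma^2|
+(1+\tilde\sigma)\bigl(Cr^{-1/2}+\one_{\mathcal G^c}\bigr).
\]
The expectation of the right-hand side is at most $Cr^{-1/2}$.
\end{proof}

Consider normalised functionals $F_n\in\Ch_{\le m}$, with latent variables $Z_n$,
such that $\rho(F_n)\to0$. By Theorem~\ref{thm:lower}, $F_n$ converges in
distribution to $\N$ if and only if $\E[d_W(\mathcal L(F_n\mid Z_n),\N)]\to0$.
In that case $v(F_n)\to0$.

\subsection{A single chaos}

In a single chaos, the fourth cumulant is almost nonnegative. More precisely, if
$Z$ is trivial and $G\in\Ch_p\cap L^4$, then
\begin{equation}\label{eq:DP}
\E[G^4]-3\E[G^2]^2\ge-\kappa_p\,\rho(G)^2\,\E[G^2],
\end{equation}
where $\kappa_p$ only depends on $p$. For finite $A$, this is part of the proof
of \cite[Theorem~1.3]{DP}, where the difference of the two sides is shown to
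dominate a variance. The countable case follows by martingale convergence.

\begin{theorem}\label{thm:single}
Let $p\ge1$ and let $F\in\Ch_p$ be normalised. For every $\varepsilon\in(0,1)$,
\[
v(F)\le C_{p,\varepsilon}\bigl(d_K(F,\N)+\rho(F)^2\bigr)^{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
We may assume that $\delta:=d_K(F,\N)+\rho(F)^2\le1/2$. We apply
Lemma~\ref{lem:trunc} with $\Pi=\pi_p$ and with $\varepsilon/2$ in place of
$\varepsilon$. Then $\tilde F\in\Ch_p$ and
$\rho(\tilde F)^2\le C\delta^{1-\varepsilon/2}$. Define $\tilde\sigma$ and
$\tilde\kappa$ as in the previous proof. Since
$\rho_Z(\tilde F)\le\tilde\sigma\le2\max(t,\sigma_Z(R))$, inequality
\eqref{eq:DP} gives
\[
-\E[\tilde\kappa]\le\kappa_p\E[\rho_Z(\tilde F)^2\tilde\sigma^2]
\le\kappa_p\bigl(4t^2\rho(\tilde F)^2+16\E[R^4]\bigr)\le C\delta^{1-\varepsilon}.
\]
By \eqref{eq:total} and Lemma~\ref{lem:trunc},
$\E[(\tilde\sigma^2-1)^2]\le C\delta^{1-\varepsilon}$. We conclude with
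\eqref{eq:back}.
\end{proof}

A variant of \cite[Example~3.1]{DV} shows that no exponent larger than $1$ is
possible.

\begin{example}\label{ex:single}
Let $0<\eta\le1/2$, and let $Z$ be uniform on $\{1-\eta,1+\eta\}$. Let
$(\zeta_{ij})$ be independent Rademacher variables, independent of $Z$, and
\[
F:=\sqrt{Z/n}\ \sum_{i=1}^n\zeta_{i1}\cdots\zeta_{ip}\in\Ch_p .
\]
Then $F$ is normalised, $\rho(F)^2=1/n$ and $\eta^2/9\le v(F)\le\eta^2$. The
second derivative of $z\mapsto\P(\sqrt z\,\N\le x)$ is bounded on $[1/2,3/2]$,
uniformly in $x$. By Taylor's formula and the Berry--Esseen theorem,
$d_K(F,\N)\le C(\eta^2+n^{-1/2})$.
\end{example}

\section{Exponential cancellation}\label{sec:opt}

In this section, $c$ and $C$ are positive absolute constants. We denote by
$\varrho_d$ the norm of a standard Gaussian vector of $\mathbf R^d$, divided by
$\sqrt d$. Recall that $\E[\varrho_d^2]=1$, $\var[\varrho_d^2]=2/d$ and
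\begin{equation}\label{eq:chi}
\P(|\varrho_d^2-1|>y)\le2e^{-dy^2/8},\qquad0\le y\le1 .
\end{equation}

\subsection{Approximate deconvolution}

The fluctuations of $\varrho_d$ are of order $d^{-1/2}$. We show that a factor
whose fluctuations are of order $1/d$ can be divided out of $\varrho_d$, with an
exponentially small error. We invert the convolution by a truncated Neumann
series. This is a classical device, used for instance in \cite{KRV} to
approximate smooth densities by mixtures. Here we need to keep a number of terms
proportional to $d$ without losing positivity.

\begin{lemma}\label{lem:deconv}
Let $d$ be larger than an absolute constant. Let $W\le1$ be a random variable
such that $\P(W<1-y)\le2e^{-dy/8}$ for $0\le y\le1$. There is a random variable
$Z$ with values in $[1/2,2]$, independent of $W$, such that
\[
d_{TV}(ZW,\varrho_d)\le Ce^{-cd}\qquad\text{and}\qquad
\P(Z\in\cdot\,)\le2\,\P(\varrho_d\in\cdot\,).
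\]
\end{lemma}

\begin{proof}
The density of $\log\varrho_d$ is
\[
\psi(y)=\psi(0)\exp\bigl(dy-d(e^{2y}-1)/2\bigr),
\]
and $\psi(0)\le C\sqrt d$ by Stirling's formula. Set $\alpha:=1/(1280e^4)$ and
\[
\bar\psi(y):=\sup_{x\in\mathbf R}\psi(x)e^{-\alpha d|y-x|},\qquad
\Lambda=[y_-,y_+]:=\{y:|e^{2y}-1|\le\alpha\}.
\]
Then $\psi\le\bar\psi$ and $\bar\psi(y+x)\le e^{\alpha d|x|}\bar\psi(y)$. The
function $\log\psi$ is concave, and $\Lambda$ is the set where its derivative is
at most $\alpha d$ in absolute value. Hence $\bar\psi=\psi$ on $\Lambda$, while
$\bar\psi(y)=\psi(y_\pm)e^{-\alpha d|y-y_\pm|}$ on the two half-lines outside
$\Lambda$. Since $y_\pm$ are nonzero absolute constants,
\begin{equation}\label{eq:outside}
\int_{\Lambda^c}\bar\psi\le Ce^{-cd}.
\end{equation}

We first bound the derivatives of the entire function $\psi$. For real $x$ and
$|b|\le1/4$,
\[
|\psi(x+ib)|=\psi\bigl(x+\tfrac12\log\cos2b\bigr)(\cos2b)^{-d/2},
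\qquad0\le-\log\cos2b\le4b^2 .
\]
Thus, on the circle with centre $y\in\mathbf R$ and radius $\beta\le1/4$, the
modulus of $\psi$ is at most $\bar\psi(y)\exp(2\alpha d\beta+2d\beta^2)$. For
$1\le j\le\alpha^2d$, Cauchy's inequality with $\beta=j/(\alpha d)\le\alpha$ gives
\begin{equation}\label{eq:cauchy}
|\psi^{(j)}(y)|\le j!\,\beta^{-j}e^{4j}\,\bar\psi(y)\le(e^4\alpha d)^j\,\bar\psi(y).
\end{equation}

Let $\xi$ be distributed as $-\log W$ given $W\ge1/2$. Then $0\le\xi\le\log2$
and, for large $d$, $\P(\xi>y)\le4e^{-dy/16}$. As $\alpha\le1/32$, this implies
$\E[\xi e^{\alpha d\xi}]\le256/d$. Set $\T g(y):=\E[g(y+\xi)]$. Let the $\xi_i$ be
copies of $\xi$ and the $\theta_i$ be uniform on $[0,1]$, all independent. Then
\[
(\id-\T)^j\psi(y)=(-1)^j\,\E\Bigl[\xi_1\cdots\xi_j\ \psi^{(j)}\Bigl(y+\sum_{i=1}^j\theta_i\xi_i\Bigr)\Bigr].
\]
By \eqref{eq:cauchy} and the choice of $\alpha$, for
$j\le j_0:=\lfloor\alpha^2d\rfloor$,
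\[
|(\id-\T)^j\psi|\le\bigl(e^4\alpha d\,\E[\xi e^{\alpha d\xi}]\bigr)^j\bar\psi\le5^{-j}\bar\psi .
\]
Set $g_0:=\sum_{j=0}^{j_0-1}(\id-\T)^j\psi$. Then $\int g_0=1$ and
$\T g_0=\psi-(\id-\T)^{j_0}\psi$, so that
\[
|g_0-\psi|\le\bar\psi/4\qquad\text{and}\qquad\|\T g_0-\psi\|_1\le Ce^{-cd}.
\]
In particular, $3\psi/4\le g_0\le5\psi/4$ on $\Lambda$, and
$\int_{\Lambda^c}|g_0|\le Ce^{-cd}$ by \eqref{eq:outside}. Hence, for large $d$,
$g:=g_0\one_\Lambda/\int_\Lambda g_0$ is a probability density such that
$g\le2\psi$ and $\|\T g-\psi\|_1\le Ce^{-cd}$.

Let $\log Z$ have density $g$. Given $W\ge1/2$, the density of $\log(ZW)$ is
$\T g$. The result follows since $\P(W<1/2)\le2e^{-d/16}$.
\end{proof}

\subsection{Optimality of the lower bound}

\begin{theorem}\label{thm:example}
For every odd $d$ larger than an absolute constant and every $\eta>0$, there are
a pair $(Z,X)$ and a normalised $F\in\Ch_1\oplus\Ch_2$ such that
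$\rho(F)\le\eta$,
\begin{equation}\label{eq:size}
\frac cd\le\bigl(\E|\sigma_Z(F)-1|\bigr)^2\le v(F)\le\var[\sigma_Z(F)^2]\le\frac Cd,
\end{equation}
and
\begin{equation}\label{eq:close}
d_K(F,\N)+d_W(F,\N)\le e^{-cd},\qquad
\E\bigl[d_W(\mathcal L(F\mid Z),\N)\bigr]\ge\frac c{\sqrt d}.
\end{equation}
The same conclusions hold for a normalised $F\in\Ch_1\oplus\Ch_3$ which is the
product of a bounded latent variable $Z$ and of a polynomial in finitely many
independent Rademacher variables, independent of $Z$.
\end{theorem}

\begin{proof}
Write $d=2k+1$. Let $\gamma$ and $\gamma'$ be independent gamma variables with
shape $k$ and scale $1$, and set
\[
U:=\sqrt d\ \frac{\gamma-\gamma'}{2k}\Bigl(2-\frac{\gamma+\gamma'}{2k}\Bigr).
\]
Then $U=\sqrt d\,BW$, where
\[
B:=\frac{\gamma-\gamma'}{\gamma+\gamma'},\qquad
W:=1-\Bigl(\frac{\gamma+\gamma'}{2k}-1\Bigr)^2 .
\]
The variable $B$ is independent of $\gamma+\gamma'$, and its density on $[-1,1]$
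is proportional to $(1-x^2)^{k-1}$. This is the distribution of a coordinate of a
uniform point on the unit sphere of $\mathbf R^d$. Hence $\sqrt d\,B\varrho_d$ is
standard Gaussian when $\varrho_d$ is independent of $B$. Moreover,
$(\gamma+\gamma')/(2k)$ is distributed as $\varrho_{4k}^2$. Thus $\E[W^4]\le C$
and, by \eqref{eq:chi}, $W$ satisfies the assumption of Lemma~\ref{lem:deconv}.

Let $Z$ be given by that lemma, independent of everything else. Then
$d_{TV}(ZU,\N)\le Ce^{-cd}$. Furthermore, $\E[(ZU)^4]\le C$, because
$\E[(\sqrt d\,B)^4]\le3$. Under a maximal coupling,
\[
\|ZU-\N\|_2\le\|ZU-\N\|_4\ \P(ZU\ne\N)^{1/4}\le Ce^{-cd}.
\]
Hence $F:=ZU/\|ZU\|_2$ satisfies $d_W(F,\N)\le Ce^{-cd}$. After decreasing $c$,
this gives the first part of \eqref{eq:close} for large $d$.

One has $\sigma_Z(F)=Z/\|Z\|_2$ and $\E[(Z^2-1)^2]\le2\var[\varrho_d^2]=4/d$,
which gives the upper bound in \eqref{eq:size}. The density of $Z$ is at most
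$C\sqrt d$, so that
\[
\inf_{y\in\mathbf R}\E|Z-y|\ge c/\sqrt d .
\]
With \eqref{eq:compare}, this proves the rest of \eqref{eq:size}. It also gives
the second part of \eqref{eq:close}, with the test function $x\mapsto|x|$.
Indeed, $\E[|F|\mid Z]=Z\,\E|F|/\E[Z]$, and $\E|F|\ge1/2$ for large $d$.

It remains to choose the coordinates. Write $\gamma=\sum_{a=1}^n\gamma_a$ and
$\gamma'=\sum_{a=1}^n\gamma_a'$, with independent gamma variables of shape $k/n$,
and set $X_a:=(\gamma_a,\gamma_a')$. The distribution of $(F,Z)$ does not depend
on $n$. Since $U$ is a centred polynomial of degree two, $F\in\Ch_1\oplus\Ch_2$.
By symmetry, $\sigma_Z(D_aF)^2\le2\sigma_Z(F)^2/n$, so that $\rho(F)^2\le2/n$.

For the last assertion, let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ be a standard
Gaussian vector, and take instead
\[
U:=\frac{\Gamma_1}2\Bigl(3-\frac{|\Gamma|^2}d\Bigr).
\]
With $\varrho:=|\Gamma|/\sqrt d$, one has again $U=\sqrt d\,BW$, where
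$B:=\Gamma_1/|\Gamma|$ is independent of $W:=\varrho(3-\varrho^2)/2$. Moreover,
\[
0\le1-W=\tfrac12(\varrho-1)^2(\varrho+2)\le(\varrho^2-1)^2 .
\]
Thus the previous estimates hold for $F=ZU/\|ZU\|_2$, with the corresponding $Z$.
Let $U_n$ be obtained from $U$ by replacing each $\Gamma_i$ by
$n^{-1/2}\sum_{a=1}^n\zeta_{ia}$, with independent Rademacher variables. Set
$F_n:=ZU_n/\|ZU_n\|_2$. The polynomial $U_n$ is odd and has degree three, hence
$F_n\in\Ch_1\oplus\Ch_3$. By symmetry, $\rho(F_n)^2\le3/n$. As $n\to\infty$, $U_n$
converges to $U$ in distribution and with all its moments, so that
$d_W(F_n,F)\to0$. The formulas for $\sigma_Z(F)$ and $\E[|F|\mid Z]$ also hold for
$F_n$. Hence $F_n$ has the required properties for large $n$.
\end{proof}

The kernels of $F_n$ are of product form. The bound of \cite[Theorem~3.9]{DV} for
$d_W(F_n,\N)$ is at least $c/\sqrt d$, whereas the distance is at most $e^{-cd}$.
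Moreover, \eqref{eq:size} and \eqref{eq:close} show that the term
$1/\log(1/\Delta)$ in Theorem~\ref{thm:lower} is optimal for $m\ge2$, for each of
the two quantities on the left-hand side.

We summarise the results as follows. For $\Ch=\Ch_p$ or $\Ch=\Ch_{\le m}$, set
\[
\omega(\Ch,v):=\lim_{\eta\to0}\ \inf\bigl\{d_K(F,\N)\,:\,F\in\Ch,\ \E[F^2]=1,\ v(F)\ge v,\ \rho(F)\le\eta\bigr\},
\]
where the infimum also runs over all pairs $(Z,X)$ as in
Section~\ref{sec:prelim}.

\begin{corollary}\label{cor:omega}
Let $v>0$ be smaller than an absolute constant. For $p\ge1$, $\varepsilon>0$ and
$m\ge2$,
\[
c_{p,\varepsilon}\,v^{1+\varepsilon}\le\omega(\Ch_p,v)\le Cv
\qquad\text{and}\qquad
e^{-C_m/v}\le\omega(\Ch_{\le m},v)\le e^{-c/v}.
\]
The second pair of bounds also holds if $d_K$ is replaced by $d_W$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:single} and~\ref{thm:lower}, and
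from $d_W\ge d_K^2$. For the upper bounds, use Example~\ref{ex:single} with
$\eta=3\sqrt v$ and $n\to\infty$, and Theorem~\ref{thm:example} with the largest
odd $d$ such that $c/d\ge v$.
\end{proof}

Both the bounded order and the small influences are needed for a lower bound.

\begin{example}
In the first construction above, take $k=1$ and $F:=\sqrt3\,ZB$, where $Z$ is
distributed as $\varrho_3$ and independent of $X_1,\dots,X_n$. Then $F$ is
exactly standard Gaussian, $\E[F\mid Z]=0$, and $v(F)=\E[(\varrho_3-1)^2]>0$ for
every $n$. For $n=1$, one has $F\in\Ch_1$ and $\rho(F)=1$. For $n\ge2$, deleting
$X_a$ from the sums changes $B$ by at most $2\theta_a$, where
$\theta_a:=(\gamma_a+\gamma_a')/(\gamma+\gamma')$. Since
$\E[\theta_a^2]\le\E[\theta_a]=1/n$, we get $\rho(F)^2\le12/n$. Thus, without a
bound on the order, the latent term can cancel exactly even though the influences
tend to $0$.
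\end{example}

\end{document}
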